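# The best simulator for PEGASUS: A log-star law for policy search with scenarios

Claude

*Autonomous unpublished manuscript*

## Abstract

The PEGASUS method of Ng and Jordan evaluates all policies on the same $m$ streams of random numbers, called scenarios. Its authors showed that a badly chosen simulator can prevent uniform convergence, even over constant policies. We ask how well the *best* simulator does. For every Markov decision process (MDP) with a fixed start state and every countable policy class, we construct a simulator, allowed to know the policy, whose estimates converge uniformly. No complexity or continuity assumption is needed. The optimal worst-case error in normalized value is $\Theta(\gamma^{\log^* m})$, where $\gamma\in[1/2,1)$ is the discount factor, and the leading constant tends to one as $\gamma\to1$. Thus the best simulator can need a number of scenarios that is a tower of exponentials about as high as the horizon time. This happens for constant policies in one explicit MDP. With $n$ states, we show that order $n^2$ scenarios can be necessary for every simulator, which ordinary inversion sampling matches up to a logarithm. Finally, for each finite problem we characterize the best achievable error in comparing policies, through a chaining functional of a bisimulation-type distance.

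## 1 Introduction

Policy search by simulation usually compares policies on common random numbers. Ng and Jordan [13] formalized this with a *deterministic simulative model*, a function $g(s,a,\vec p)$ that turns a uniform random vector $\vec p$ into a successor state. Their PEGASUS method fixes $m$ sequences of such vectors and optimizes the resulting value estimates. With finitely many actions, a policy class of small VC dimension guarantees uniform convergence for every $g$, by the argument of Kearns, Mansour and Ng [11].

With infinitely many actions, the choice of $g$ matters. Theorem 2 of [13] gives a four-state MDP and a complicated $g$ for which convergence fails over the constant policies. A footnote observes that another $g$ repairs the example. Can such a failure always be repaired, and how many scenarios does the best repair need?

We show that a repair always exists, and we determine its worst-case cost. The error of the best simulator is of order $\gamma^{\log^* m}$. In effect, exponentiating the number of scenarios buys one more step of reliable look-ahead. We then give two refinements, one in terms of the number of states and one for each individual finite problem.

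Earlier uniform convergence results take the simulator as given. They assume bounded pseudo-dimension and Lipschitz dynamics [13], or bounded computation (Bartlett and Tewari [1]). Jain and Varaiya [10] also give bounds, and stress their dependence on the simulation model. Optimality of common random numbers has mostly been studied for pairs of systems (e.g., [9, 14]). We know of no published characterization of the number of scenarios needed by the best simulator for a class of policies.

Our constructions draw on the theory of couplings that respect time. Describing a process by distributions over distributions goes back to Vershik [16], and passing from a space to its probability measures is known to exponentiate covering numbers (see Berger and Bochi [3]). The closest relative of our existence theorem is the adapted Skorokhod representation of Beiglböck, Pflügl and Schrott [2], in the tradition of Blackwell and Dubins [4]. It realizes all finite-horizon processes continuously on one filtered space, and is a qualitative result. Our distance between policies is a variance version of the bisimulation metric [8], whose connection with optimal couplings is developed in [6, 12].

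Section 2 defines simulators and their errors, and Section 3 constructs two simulators. Section 4 states the results, Section 5 illustrates them, and Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries

An MDP has a standard Borel state space $S$, a start state $s_0$, actions $A$, measurable transition distributions $P_{sa}$, a reward $R:S\to[0,1]$, and a discount factor $\gamma\in[1/2,1)$. A random start can be modeled as an extra first transition. A **policy** is a measurable map $\pi:S\to A$. Partial observability is a restriction on the policy class $\Pi$, and needs no separate treatment. We take $\Pi$ countable so that suprema are measurable.

The **return** of a trajectory is normalized to lie in $[0,1]$:
$$G=(1-\gamma)\sum_{t\ge0}\gamma^tR(s_t).$$
Its mean under $\pi$ is $V(\pi)$. We do not truncate returns; doing so after $H$ steps changes them by at most $\gamma^{H+1}$.

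A **scenario** is a sequence $\vec p_1,\vec p_2,\ldots$ of independent uniform vectors in $[0,1]^{d_P}$.

**Definition.** A **simulator** assigns to each $\pi\in\Pi$ a trajectory $s_0,s_1^\pi,s_2^\pi,\ldots$ such that

1. $s_t^\pi$ is a measurable function of $\vec p_1,\ldots,\vec p_t$;
2. given $\vec p_1,\ldots,\vec p_t$, the state $s_{t+1}^\pi$ has distribution $P_{s\pi(s)}$, where $s=s_t^\pi$.

It is **memoryless** if $s_{t+1}^\pi=f_\pi(s_t^\pi,\vec p_{t+1})$ for some functions $f_\pi$.

Every deterministic simulative model gives a memoryless simulator, $f_\pi(s,\vec p)=g(s,\pi(s),\vec p)$. These $f_\pi$ are the "realizable dynamics" of [13]. For the constant policies $\pi_a\equiv a$, the two notions coincide. For other classes our notion is broader, since the simulator may know the policy. This is necessary for a general positive result: if all policies meet the same $m$ states drawn from a continuum, a rich class can memorize them.

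Let $G_\pi$ be the simulated return of $\pi$, and $\hat V(\pi)$ its average over $m$ independent scenarios. For finite $\Pi$, let $\hat\pi$ maximize $\hat V$, with ties broken arbitrarily. The **uniform error** and the **regret** of a simulator are
$$\mathcal E_m=\mathbf E\sup_{\pi\in\Pi}|\hat V(\pi)-V(\pi)|,\qquad \mathcal R_m=\max_{\pi\in\Pi}V(\pi)-\mathbf EV(\hat\pi).$$
Since $\mathbf E\hat V(\hat\pi)\ge\max_\pi V(\pi)$, we have $\mathcal R_m\le\mathcal E_m$.

It is convenient to treat all policies as one Markov chain on $X=\Pi\times S$, whose first coordinate never changes. For $x=(\pi,s)$, we write $P_x$ for its transition distribution, $R(x)=R(s)$, and $V(x)$ for the expected return from $x$.

Finally, let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$. Then $\log^*m$ is the least $j$ with $\mathrm{tow}(j)\ge m$. The letters $c,C$ denote positive universal constants, which may change between occurrences.

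## 3 Two simulators

This section gives the constructions behind our upper bounds. The first is optimal in the worst case, and the second adapts to the problem at hand.

### 3.1 The sorted simulator

We sort states by successively finer descriptions of their futures, and sample by inversion in that order. Set
$$N_0=1,\qquad Q_j=4^{j+1}N_j,\qquad N_{j+1}=N_jQ_j^{N_j}.$$
Partition $[0,1]$ into $Q_j$ intervals of equal length, the **$j$-bins**. We define **types** $\tau_j:X\to\{1,\ldots,N_j\}$, starting from $\tau_0\equiv1$. Given $\tau_j$, let $F_{j,i}(x)=P_x(\tau_j\le i)$. Form the tuple consisting of $\tau_j(x)$ followed by the $j$-bins of
$$R(x),\ F_{j,1}(x),\ \ldots,\ F_{j,N_j-1}(x).$$
Let $\tau_{j+1}(x)$ be its lexicographic rank among all $N_{j+1}$ possible tuples.

Each ordering refines the previous one. So, with $\phi=\sum_j2^{-j}\tau_j/N_j$, the inequality $\tau_j(x)<\tau_j(y)$ implies $\phi(x)<\phi(y)$. If $x'\sim P_x$ and $U$ is an independent uniform variable, the randomized rank
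$$p=P_x(\phi<\phi(x'))+U\,P_x(\phi=\phi(x'))$$
is uniform on $[0,1]$.

The **sorted simulator** reverses this procedure. Given $\vec p=(p,p')$, it uses $p'$ to draw $x'$ from its conditional distribution given $p$. Disintegration of kernels on standard Borel spaces allows this to be done measurably in $(x,p,p')$. The simulator is memoryless, and almost surely, for all $j$,
$$\tau_j(x')=i\quad\Longrightarrow\quad F_{j,i-1}(x)\le p\le F_{j,i}(x).\tag{1}$$

### 3.2 The tree simulator

Now let $S$ and $\Pi$ be finite, with $|\Pi|\ge2$. Put $\xi(x,x')=V(x')-\int V\,dP_x$, and define $\rho\ge0$ by
$$\rho(x,y)^2=\gamma^2\min_\mu\ \mathbf E_{(x',y')\sim\mu}\Big[\big(\xi(x,x')-\xi(y,y')\big)^2+\rho(x',y')^2\Big],\tag{2}$$
where $\mu$ ranges over the couplings of $P_x$ and $P_y$. The right side is a sup-norm contraction in $\rho^2$, so there is a unique solution, computable by value iteration. Let $\mu_{xy}$ be a minimizer, and write $\rho(\pi,\pi')=\rho((\pi,s_0),(\pi',s_0))$.

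We will see that $\rho(\pi,\pi')^2$ is the least possible variance of $G_\pi-G_{\pi'}$. In general, optimal couplings of different pairs are incompatible. They can, however, be imposed together along the edges of a tree.

Following Talagrand [15], call successively finer partitions $\mathcal C_0,\mathcal C_1,\ldots$ of $\Pi$ **admissible** if $|\mathcal C_0|=1$ and $|\mathcal C_k|\le2^{2^k}$. With $\mathcal C_k(\pi)$ the cell containing $\pi$, define
$$\Gamma(\Pi,\rho)=\min_{(\mathcal C_k)}\ \max_{\pi\in\Pi}\ \sum_{k\ge0}2^{k/2}\,\mathrm{diam}_\rho\,\mathcal C_k(\pi).$$
This is the functional usually written $\gamma_2$. Fix an optimal sequence. We may assume that its cells are singletons from level $k^*=\max(1,\lceil\log_2\log_2|\Pi|\rceil)$ onward. The cells of levels $0,\ldots,k^*$ form a tree. Choose one policy from each cell.

The **tree simulator** runs a trajectory of the chosen policy at each node, using $k^*+1$ uniform numbers per time step. The root uses the first number to make its move. If a node moves from $x$ to $x'$, then a child at $y$ uses the next number to draw $y'$ from $\mu_{xy}(\cdot\mid x')$. The trajectory assigned to $\pi$ is the one at its leaf.

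By induction down the tree, each move has the correct distribution given the past, and each parent and child move according to $\mu_{xy}$. Evaluating one policy requires only the $k^*+1$ trajectories on its branch.

## 4 Main theoretical results

We first treat arbitrary MDPs, then MDPs with a bounded number of states, and lastly individual problems.

### 4.1 A good simulator always exists

**Theorem 1** *For every MDP and every countable policy class, the sorted simulator satisfies*
$$\mathcal E_m\le\gamma^{\log^*m-7}\qquad\text{for all }m\ge1.$$

The simulator depends on neither $m$ nor $\gamma$. By bounded differences and the Borel–Cantelli lemma, the uniform convergence also holds almost surely. In particular, for countably many constant policies there is always a deterministic simulative model under which PEGASUS converges uniformly. The proof is in Appendix A.

### 4.2 Every simulator can be slow

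The rate in Theorem 1 cannot be improved, and one MDP shows this for all $m$.

The **bit chain** lives on the nonnegative integers. States $0$ and $1$ are absorbing. From $x\ge2$, the chain moves to the position of a uniformly chosen $1$ in the binary expansion of $x$. For example, $13=2^3+2^2+2^0$ moves to $3$, $2$ or $0$. The reward is $1$ at state $1$ and zero elsewhere.

The **bit MDP** adds a start state, from which the action $a\in\{0,1,2,\ldots\}$ leads to state $a$. Actions have no other effect.

**Theorem 2** *Consider the bit MDP and the class of constant policies.*

*(a) Every simulator satisfies $\mathcal E_m\ge\frac17\gamma^{\log^*m+258}$ for all $m\ge1$.*

*(b) For each $\eta>0$ there is a $K$ with the following property. Given $m$ and $\gamma$, one can keep finitely many actions, and add one action with a deterministic return, so that every simulator has*
$$\mathcal R_m\ge(1-\eta)\gamma^{\log^*m+K}.$$

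The proof, in Appendix B, finds a tower of $h$ exponentials' worth of actions that all resolve within $h+O(1)$ steps, and whose returns no simulator can make strongly positively correlated. Part (b) shows that the resulting errors really do mislead the search.

Since $\mathcal R_m\le\mathcal E_m$, the two theorems give the following.

**Corollary 3** *Let $\mathcal L$ be either $\mathcal E_m$ or $\mathcal R_m$, and take the supremum over MDPs with discount $\gamma$ and finite policy classes. Then*
$$c\,\gamma^{\log^*m}\le\sup_{M,\Pi}\ \inf_{\text{simulators}}\mathcal L\le C\,\gamma^{\log^*m}.$$
*As $\gamma\to1$, the middle quantity is $(1+o(1))\gamma^{\log^*m}$, uniformly in $m$. The same holds if we restrict to constant policies and deterministic simulative models.*

Thus $\mathrm{tow}(\lceil\log_\gamma\epsilon\rceil+7)$ scenarios always suffice for $\mathcal E_m\le\epsilon$, while the bit MDP requires $\log^*m\ge\log_\gamma(7\epsilon)-258$.

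**Remark.** The tower is the cost of generating trajectories one step at a time. Suppose that we required only the correct distribution for the whole trajectory. We could then take $G_\pi$ to be the $p$-quantile of its distribution, for one shared uniform $p$, and fill in the trajectory afterwards. All returns would be monotone in $p$, and the Dvoretzky–Kiefer–Wolfowitz inequality would give $\mathcal E_m=O(m^{-1/2})$.

### 4.3 The case of finite state spaces

The counterexample of [13] has finitely many states and unrestricted actions. In that setting, the simplest model is nearly optimal in the worst case. The **inversion model** numbers the states arbitrarily and lets $g(s,a,p)$ be the $p$-quantile of $P_{sa}$.

**Theorem 4** *(a) For every $n$-state MDP and every policy class, the inversion model satisfies*
$$\mathcal E_m\le Cn\sqrt{\frac{\ln(2m/(1-\gamma))}{m}}.$$
*(b) For every sufficiently large $n$, there is an MDP with at most $n$ states such that, over the constant policies, every simulator satisfies*
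$$\mathcal E_m\ge c\,\gamma^{\log^*n+258}\min\{1,\,n/\sqrt m\}\qquad\text{for all }m\ge1.$$

Part (a) is a routine bracketing bound; the content is in part (b). Once $1/(1-\gamma)\ge\log^*n$, the best simulator needs $n^2/\epsilon^2$ scenarios for small $\epsilon$ in the worst case, up to a logarithmic factor. The proof is in Appendix C.

### 4.4 The best simulator for a given problem

Policy search depends only on differences of values. We therefore consider the **comparison error**
$$\mathcal D_m=\mathbf E\max_{\pi,\pi'}\Big[\big(\hat V(\pi)-\hat V(\pi')\big)-\big(V(\pi)-V(\pi')\big)\Big],$$
which satisfies $\mathcal R_m\le\mathcal D_m\le2\mathcal E_m$.

**Theorem 5** *Let $S$ and $\Pi$ be finite, with $|\Pi|\ge2$, and let $\Gamma=\Gamma(\Pi,\rho)$. For all $m\ge1$, every simulator satisfies*
$$\mathcal D_m\ge c\,\frac{\Gamma}{\sqrt m}-C\,\frac{\ln|\Pi|}{m},$$
*and the tree simulator satisfies*
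$$\mathcal D_m\le C\,\frac{\Gamma}{\sqrt m}+C\,\frac{\ln|\Pi|}{m}.$$

The constants do not depend on the MDP or on the horizon. Choosing a simulator means coupling $|\Pi|$ Markov chains at once, on a joint space of $|S|^{|\Pi|}$ states. Nevertheless, the two-chain problems (2) determine the leading term of the optimum up to a universal factor. (For algorithms that construct near-optimal chaining trees, see [5].) The proof is in Appendix D.

## 5 Examples

The distance $\rho$ separates failures caused by the simulator from failures caused by the MDP. In the counterexample of [13], all actions have the same transition distributions. Hence $\rho(\pi,\pi')=0$ for all constant policies, and on any finite set of them the tree simulator makes every comparison exact.

At the other extreme, consider two policies whose success depends on a fair coin, tossed at the first step by one and at the second step by the other. Every simulator makes their outcomes independent. Appendix B amplifies this observation. It produces more than $\mathrm{tow}(j)$ actions of the bit MDP, all resolved by time $j+257$. For no pair of them can any simulator reduce the variance of the comparison by more than a quarter, relative to independent sampling.

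For a numerical illustration, take $\gamma=0.998$, the discount factor of the bicycle experiment in [13]. By Theorem 2(a), reaching $\mathcal E_m\le0.05$ in the bit MDP requires $m>\mathrm{tow}(266)$, however the simulator is written.

## 6 Conclusions

We have shown that uniform convergence of scenario estimates can always be obtained by a suitable simulator, at the optimal worst-case rate $\gamma^{\log^*m}$. Polynomial guarantees such as those of [1, 13] therefore restrict the MDP itself, and not only its implementation. For finite problems, a chaining functional of the distance (2) measures how much common random numbers can help.

Our two simulators are built from full knowledge of the model, so they are not planning algorithms. Our lower bounds concern scenarios indexed by time, as in PEGASUS. They do not cover schemes in which different policies read the same random number at different times. We leave open the optimal rate for such schemes, and whether the upper bound of Theorem 5 can be attained without memory.

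## Appendix A: Proof of Theorem 1

We begin with a standard bracketing bound.

**Lemma 6** *Let $(L_z,U_z)$, $z=1,\ldots,N$, be functions of the scenario, each with range in an interval of length $r$, and suppose $\mathbf E(U_z-L_z)\le w$. If every $\pi$ has a $z$ with $L_z\le G_\pi\le U_z$ almost surely, then*
$$\mathcal E_m\le w+r\sqrt{\ln(2N)/(2m)}.$$

**Proof.** Write $\hat{\mathbf E}$ for the average over the scenarios. Then
$$|\hat V(\pi)-V(\pi)|\le w+\max_z\max\{(\hat{\mathbf E}-\mathbf E)U_z,\ (\mathbf E-\hat{\mathbf E})L_z\}.$$
By Hoeffding's lemma, these $2N$ variables are sub-Gaussian with variance factor $r^2/(4m)$. The sub-Gaussian maximal inequality [7] gives the result. □

**Proof (of Theorem 1).** We bracket the returns, bound the widths of the brackets, and then count them. We may assume $\log^*m\ge8$, since $\mathcal E_m\le1$. Put $H=\log^*m-4$.

**Part I: The brackets.** Call $p$ *ambiguous* for a type of level $j+1$ if it lies in one of the bins that the type records for $F_{j,1},\ldots,F_{j,N_j-1}$. This has probability at most $N_j/Q_j=4^{-j-1}$. If $p$ is not ambiguous, the type determines on which side of $p$ each $F_{j,i}$ lies. By (1), the successor's level-$j$ type is then one plus the number of these $N_j-1$ recorded bins that lie below $p$.

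Fix a type $z_0=z$ of level $H$. Use this rule and the scenario's first coordinates $p_1,p_2,\ldots$ to define types $z_t$ of level $H-t$. Let $\sigma$ be the first $t\in\{1,\ldots,H-1\}$ at which $p_t$ is ambiguous for $z_{t-1}$, with $\sigma=H$ if there is none.

For $t<\sigma$, the type $z_t$ records a reward bin, with endpoints $r_t^-\le r_t^+$ at most $4^{-(H-t)}$ apart. Set
$$L_z=(1-\gamma)\sum_{t<\sigma}\gamma^tr_t^-,\qquad U_z=(1-\gamma)\sum_{t<\sigma}\gamma^tr_t^++\gamma^\sigma.$$
If $\tau_H(\pi,s_0)=z$, then almost surely $\tau_{H-t}(\pi,s_t^\pi)=z_t$ for all $t<\sigma$, and so $L_z\le G_\pi\le U_z$. Also $L_z\in[0,1-\gamma^H]$ and $U_z\in[\gamma^H,1]$. Both intervals have length at most $H(1-\gamma)$.

**Part II: Their widths.** Let $J=H-\sigma$. For $j\ge1$ we have $\Pr[J=j]\le4^{-j-1}$, and hence $\mathbf E2^J\le2$. Write $1/\gamma=2^\beta$ with $0<\beta\le1$. Jensen's inequality gives
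$$\mathbf E\gamma^\sigma=\gamma^H\,\mathbf E2^{\beta J}\le\gamma^H2^\beta=\gamma^{H-1}.$$
Moreover, $\sum_{t<H}\gamma^t4^{-(H-t)}\le\gamma^H\sum_{j\ge1}(4\gamma)^{-j}\le\gamma^H$. Therefore
$$\mathbf E(U_z-L_z)\le\gamma^{H-1}+(1-\gamma)\gamma^H.$$

**Part III: Their number.** We have $Q_{j+1}=4Q_j^{N_j+1}$. Since $N_j+1\le Q_j/2$ and $\log_2Q_j\le Q_j/2$,
$$\log_2(Q_{j+1}^2)\le4+Q_j^2/2\le Q_j^2.$$
As $Q_0^2=\mathrm{tow}(3)$, it follows that $Q_H^2\le\mathrm{tow}(H+3)<m$. Hence
$$H\sqrt{\ln(2N_H)/(2m)}\le HN_H/Q_H=H4^{-H-1}\le\gamma^H.$$
Lemma 6 now gives
$$\mathcal E_m\le\gamma^{H-1}+2(1-\gamma)\gamma^H\le\gamma^{H-3},$$
where we used $1+2(1-\gamma)\le\gamma^{-2}$. □

## Appendix B: Proof of Theorem 2

For a finite nonempty set $T\ne\{0\}$ of nonnegative integers, let $\langle T\rangle=\sum_{x\in T}2^x$. This is Ackermann's coding of finite sets. From $\langle T\rangle$, the bit chain moves to a uniform element of $T$. Say that the chain *succeeds* if it reaches state $1$.

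Let $\kappa(x,y)$ be the supremum of the probability that two processes both succeed, over all pairs that start at $x$ and $y$ and are bit chains with respect to a common filtration. Every simulator produces such pairs. Fix $q=2^{-b}$ for an integer $b\ge1$. Call a set $Y$ of states **$\lambda$-spread** if each of its states has success probability $q$, and
$$\kappa(x,y)\le q^2+\lambda q(1-q)\qquad\text{for all distinct }x,y\in Y.$$

**Lemma 7** *Let $Y$ be $\lambda$-spread. Let $\mathcal T$ be a family of $L$-element subsets of $Y$, any two of which share at most $\alpha L$ elements. Then $\{\langle T\rangle:T\in\mathcal T\}$ is $(\lambda+\alpha)$-spread.*

**Proof.** Each $\langle T\rangle$ has success probability $q$. Start two chains at $\langle T\rangle\ne\langle T'\rangle$ and condition on their first moves. The moves can agree only if the first chain lands in $T\cap T'$, which has probability at most $\alpha$. If they agree, joint success has probability at most $q=q^2+q(1-q)$. Otherwise it has probability at most $q^2+\lambda q(1-q)$. Averaging proves the claim. □

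**Lemma 8** *Let $u\ge4$ be a power of two, and put $u_0=u$ and $u_{j+1}=2^{u_j}$. There are $(1/u)$-spread sets $Y_0,Y_1,\ldots$ with $|Y_j|=u_j^4$, such that states of $Y_{j+1}$ move into $Y_j$. From $Y_j$, a successful chain first reaches $1$ after exactly $bu^4+j$ steps.*

**Proof.** For each $i=1,\ldots,u^4$, define a path backwards from $w_{bu^4}=1$ by
$$w_{t-1}=\begin{cases}\langle\{0,w_t\}\rangle&\text{if }(i-1)b<t\le ib,\\ \langle\{w_t\}\rangle&\text{otherwise,}\end{cases}$$
and let $y_i=w_0$. From $y_i$, the chain follows this path, except that it falls to $0$ with probability $1/2$ at each step of the $i$-th block of $b$ steps. So it succeeds with probability $q$, and the $y_i$ are distinct.

For $i<i'$, success from $y_i$ is decided by time $ib$. At that time the chain from $y_{i'}$ still has conditional success probability $q$. Hence $\kappa(y_i,y_{i'})=q^2$, and $Y_0=\{y_i\}$ is $0$-spread.

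For the inductive step we use Reed–Solomon codes. Identify $Y_j$ with $\mathbb F\times\mathbb F$, where $\mathbb F$ is the field of order $u_j^2$. There are $u_j^{2u_j}\ge16^{u_j}=u_{j+1}^4$ polynomials over $\mathbb F$ of degree less than $u_j$. Their graphs have $u_j^2$ points each, and any two share at most $u_j-1$ points. Choose $u_{j+1}^4$ of these graphs $T$, and let $Y_{j+1}$ consist of the states $\langle T\rangle$.

By Lemma 7, this step increases the spread parameter by at most
$$\frac1{u_j}-\frac1{u_j^2}\le\frac1{u_j}-\frac1{u_{j+1}}.$$
These increases sum to at most $1/u$. □

The next lemma shows that, among many weakly correlated events, one is seen too often. It combines a second-moment computation with the standard entropy argument for concentration [7].

**Lemma 9** *Let $B_1,\ldots,B_N$ be events of probability $q$, with $\Pr[B_a\cap B_{a'}]\le q^2+\lambda q(1-q)$ for $a\ne a'$, where $\lambda\ge0$. Let $Z$ be their largest empirical frequency in $m$ independent samples. For $0<\theta\le1$, put $\chi=\theta^2(1-q)/q$ and $\zeta=e^{m\chi}/N$. Then*
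$$\mathbf EZ\ge q+\theta(1-q)-\sqrt{(\lambda+\zeta)\chi/2}.$$

**Proof.** The function $h_a=1+\theta(\mathbf 1_{B_a}-q)/q$ is a probability density, under which $B_a$ has probability $q+\theta(1-q)$. For samples $\omega_1,\ldots,\omega_m$, let
$$W=\frac1N\sum_{a=1}^N\prod_{i=1}^mh_a(\omega_i).$$
Since $Z$ is at least the frequency of each $B_a$, we have $\mathbf E[WZ]\ge q+\theta(1-q)$.

Next, $\mathbf Eh_a^2=1+\chi$, and $0\le\mathbf Eh_ah_{a'}\le1+\lambda\chi$ for $a\ne a'$. Using $e^x-1\le xe^x$,
$$\mathbf EW^2\le(1+\lambda\chi)^m+\frac{(1+\chi)^m-1}{N}\le e^{\lambda m\chi}+\zeta m\chi\le e^{(\lambda+\zeta)m\chi}.$$
By Jensen's inequality, $\mathbf E[W\ln W]\le\ln\mathbf EW^2\le(\lambda+\zeta)m\chi$.

Changing one sample changes $Z$ by at most $1/m$, so $\ln\mathbf Ee^{t(Z-\mathbf EZ)}\le t^2/(8m)$. The variational formula for relative entropy now gives, for every $t>0$,
$$t\,(\mathbf E[WZ]-\mathbf EZ)\le(\lambda+\zeta)m\chi+t^2/(8m).$$
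Optimizing over $t$ completes the proof. □

**Proof (of Theorem 2).** Fix a simulator. Let $\ell=\log^*m$, and take $u\ge2/q$ in Lemma 8. Consider the actions $a\in Y_{\ell+1}$, and let $B_a$ be the event that action $a$ succeeds. Counting the first step out of the start state, its return is almost surely
$$G_a=v\,\mathbf 1_{B_a},\qquad v=\gamma^{\ell+bu^4+2}.$$
Thus $\max_a(\hat V(\pi_a)-V(\pi_a))=v(Z-q)$. We apply Lemma 9 with $\theta=1$ and $\lambda=1/u$.

Since $2^{ut}\ge u2^t$ for $t\ge1$, induction gives $u_j\ge u\,\mathrm{tow}(j)$. So $u_\ell\ge2m/q$, and $u_{\ell+1}\ge4^{m/q}\ge e^{m\chi}$. Consequently $\zeta\le u_{\ell+1}^{-3}\le2^{-3u}$.

For (a), take $b=1$ and $u=4$. Then $v=\gamma^{\ell+258}$, and
$$\mathbf EZ-q\ge\tfrac12-\sqrt{\tfrac18+2^{-13}}>\tfrac17.$$

For (b), take $b\ge2$ and $u=q^{-3}$. Then $\lambda+\zeta\le2q^3$ and $\chi\le1/q$, so $\mathbf EZ\ge1-q$. By Markov's inequality, $Z>1-\sqrt q$ with probability at least $1-\sqrt q$.

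Keep the actions in $Y_{\ell+1}$. Add one action that leads to a new absorbing state of reward $(1-\sqrt q)v/\gamma$, and so has return $(1-\sqrt q)v$. The bound on $Z$ holds for every simulator of this MDP. Whenever $Z>1-\sqrt q$, PEGASUS rejects the new action in favor of one whose value is $qv$. Hence
$$\mathcal R_m\ge(1-\sqrt q)(1-\sqrt q-q)\,v.$$
Choose $b$ so that the coefficient of $v$ is at least $1-\eta$, and set $K=bu^4+2$. □

## Appendix C: Proof of Theorem 4

**Proof (of Theorem 4).** We treat the two parts in turn.

**Part I: The upper bound.** Use $Q=\lceil\sqrt m/(1-\gamma)\rceil$ equal bins. Classify each policy by the bins of its $n(n-1)$ cumulative transition probabilities. There are at most $Q^{n^2}$ classes.

All policies in a class follow the same trajectory before the first time $\sigma$ at which the random number falls in a bin recorded for the current state. Their common discounted reward before $\sigma$, and that quantity plus $\gamma^\sigma$, form a bracket. Since $\Pr[\sigma=t]\le n/Q$ for each $t$, its mean width is at most $n/(Q(1-\gamma))\le n/\sqrt m$. Lemma 6, with $r=1$, proves (a).

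**Part II: The lower bound.** We use a greedy packing bound. Suppose that a set is divided into $L$ blocks of size $Q$, where $16$ divides $L$. A *transversal* contains one element of each block. The fraction of transversals that share at least $L/16$ elements with a given one is at most
$$\binom L{L/16}Q^{-L/16}\le(16e/Q)^{L/16}.$$
So there are at least $(Q/(16e))^{L/16}$ transversals whose pairwise intersections have fewer than $L/16$ elements.

Let $N$ be the largest multiple of $2048$ with $4N+2^{16}+3\le n$. Apply Lemma 8 with $b=1$ and $u=4$. Take the least $j$ with $|Y_j|\ge N$, so that $j\le\log^*n$, and choose $Y\subseteq Y_j$ of size $N$. The sets $Y_1,\ldots,Y_{j-1}$ contain fewer than $2N$ states in all. The paths from $Y_0$, with $0$ and $1$, contain at most $2^{16}+2$. So at most $3N+2^{16}+2$ states are reachable from $Y$, including $Y$ itself.

Divide $Y$ into blocks of size $128$. The packing bound gives a family $\mathcal T$ of at least $2^{N/2048}$ transversals. Now divide $\mathcal T$ into $N$ equal blocks, discarding any remainder, and apply the bound again. For large $n$, this gives a family $A$ of at least $e^{cn^2}$ transversals $a=\{T_1,\ldots,T_N\}$. These are our actions.

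Add a start state and $N$ middle states, all with zero reward. The start state moves to a uniform middle state. Under action $a$, middle state $i$ moves to a uniform element of $T_i$. The bit chain then takes over.

Under the constant policy $\pi_a$, relabel middle state $i$ as $\langle T_i\rangle$. The trajectory becomes a bit chain started at $\langle\{\langle T_1\rangle,\ldots,\langle T_N\rangle\}\rangle$. By two applications of Lemma 7, these starting states are $\lambda$-spread with $\lambda=\frac14+\frac1{16}+\frac1{16}=\frac38$. The return of $\pi_a$ is $\gamma^{j+258}$ times its success indicator.

Apply Lemma 9 with $q=1/2$ and $\theta^2=\min\{1,\ln|A|/(2m)\}$. For large $n$ we have $\zeta\le|A|^{-1/2}\le1/40$. Every simulator therefore has
$$\mathcal E_m\ge\gamma^{j+258}\,\theta\,\big(\tfrac12-\sqrt{1/5}\big)\ge c\,\gamma^{\log^*n+258}\min\{1,n/\sqrt m\}.\qquad\square$$

## Appendix D: Proof of Theorem 5

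We need one result of Talagrand [15, Section 4.2]. For $T\subset\mathbb R^m$, let $b(T)=\mathbf E\sup_{z\in T}\sum_i\varepsilon_iz_i$, where the $\varepsilon_i$ are independent random signs. Then
$$\Gamma(T,\ell_2)\le C\Big(b(T)+\sqrt{b(T)\,\Gamma_1(T,\ell_\infty)}\Big),$$
where $\Gamma_1$ is defined like $\Gamma$, with $2^k$ in place of $2^{k/2}$. If $T\subset[-1,1]^m$ has at most $|\Pi|$ points, then only levels $k<k^*$ contribute, and $2^{k^*}\le2\log_2|\Pi|$. So $\Gamma_1(T,\ell_\infty)\le C\ln|\Pi|$, and
$$\Gamma(T,\ell_2)\le C\,(b(T)+\ln|\Pi|).\tag{3}$$

**Proof (of Theorem 5).** We first identify $\rho$, and then prove the two bounds.

**Part I: The least variance of a comparison.** Let $(x_t)$ and $(y_t)$ be copies of the chain on $X$ with respect to a common filtration, with fixed starting points and returns $G$ and $G'$. Bellman's equation says that $(1-\gamma)R(x)=V(x)-\gamma\int V\,dP_x$. Summing along the trajectory gives
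$$G-V(x_0)=\sum_{t\ge1}\gamma^t\xi(x_{t-1},x_t),$$
and likewise for $G'$. The variables $e_t=\xi(x_{t-1},x_t)-\xi(y_{t-1},y_t)$ are martingale differences, so
$$\mathrm{Var}(G-G')=\sum_{t\ge1}\gamma^{2t}\,\mathbf Ee_t^2.$$
Given the past, the distribution of $(x_t,y_t)$ is a coupling of $P_{x_{t-1}}$ and $P_{y_{t-1}}$. Hence (2) implies
$$\mathbf E\rho(x_{t-1},y_{t-1})^2\le\gamma^2\,\mathbf E\big[e_t^2+\rho(x_t,y_t)^2\big].$$
Multiplying by $\gamma^{2t-2}$ and summing, we obtain
$$\mathrm{Var}(G-G')\ge\rho(x_0,y_0)^2,\tag{4}$$
with equality when the pair moves according to the couplings $\mu_{xy}$.

**Part II: The upper bound.** For each node of the tree simulator, let $\Delta$ be its average return minus its expected return. Take a node at level $k\ge1$ whose parent is the cell $I$. Both chosen policies lie in $I$. By the equality case of (4), the difference of their returns has standard deviation at most $\mathrm{diam}_\rho I$. This difference also lies in $[-1,1]$.

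By Bernstein's inequality, except with probability $2e^{-r2^k}$,
$$|\Delta_{\rm node}-\Delta_{\rm parent}|\le\mathrm{diam}_\rho I\,\sqrt{\frac{2r2^k}{m}}+\frac{2r2^k}{3m}.$$
For $r\ge2$, the total failure probability is at most $\sum_{k\ge1}2^{2^k}\cdot2e^{-r2^k}\le2e^{-r}$. Outside the failure event, summing along each branch gives
$$\max_\pi|\Delta_\pi-\Delta_{\rm root}|\le Cr\Big(\frac\Gamma{\sqrt m}+\frac{2^{k^*}}m\Big).$$
Integrating over $r$ and using $\mathcal D_m\le2\,\mathbf E\max_\pi|\Delta_\pi-\Delta_{\rm root}|$ proves the upper bound.

**Part III: The lower bound.** Fix any simulator, and draw two independent sets of scenarios $(\omega_i)$ and $(\omega_i')$. Put
$$z_\pi=\big(G_\pi(\omega_i)-G_\pi(\omega_i')\big)_{i\le m}\in[-1,1]^m,\qquad T=\{z_\pi:\pi\in\Pi\}.$$
Exchanging $\omega_i$ and $\omega_i'$ changes the sign of coordinate $i$ and preserves the distribution. Therefore
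$$\mathbf Eb(T)=\mathbf E\max_\pi\sum_iz_{\pi,i}\le m\,\mathbf E\max_\pi(\hat V-V)(\pi)+m\,\mathbf E\max_\pi(V-\hat V)(\pi)=m\mathcal D_m.\tag{5}$$

For each pair of policies, $\|z_\pi-z_{\pi'}\|_2^2$ is a sum of $m$ independent variables in $[0,4]$. By (4), each has mean at least $2\rho(\pi,\pi')^2$. The multiplicative Chernoff bound gives
$$\Pr\big[\|z_\pi-z_{\pi'}\|_2^2<m\rho(\pi,\pi')^2\big]\le e^{-m\rho(\pi,\pi')^2/16}.$$
Take a union bound over the pairs with $m\rho(\pi,\pi')^2\ge32\ln|\Pi|$. With probability at least $1/2$, all pairs then satisfy
$$\sqrt m\,\rho(\pi,\pi')\le\|z_\pi-z_{\pi'}\|_2+\sqrt{32\ln|\Pi|}.$$

On this event, pull back an optimal admissible sequence from $T$ to $\Pi$, and replace it by singletons from level $k^*$ onward. Since $\sum_{k<k^*}2^{k/2}\le C\sqrt{\ln|\Pi|}$, inequality (3) gives
$$\sqrt m\,\Gamma\le\Gamma(T,\ell_2)+C\ln|\Pi|\le C\,(b(T)+\ln|\Pi|).$$
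As $b(T)\ge0$ always, it follows that $\mathbf Eb(T)\ge c\sqrt m\,\Gamma-C\ln|\Pi|$. Together with (5), this proves the lower bound. □
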